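# Sharp Limits on Time Error and Allan Variance for Atomic Timing under GNSS Spoofing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of miniature atomic clocks can ride out a failure of Global Navigation Satellite System (GNSS) signals if it is told when the failure begins. We determine what is possible when it is not told, and all GNSS anchors may deliver arbitrary false data from an unknown time onward. The clocks have Gaussian white and random walk frequency noise of known levels, and the inter-clock links are trusted. The time error must have bounded mean square while GNSS is healthy. For every such strategy, the distortions that an attacker can impose over a long horizon $T$, suitably scaled, fill the unit Cameron–Martin ball of integrated Brownian motion. For each $\varepsilon>0$, we construct a causal strategy that confines all attacks to within $\varepsilon$ of this ball in root mean square, and whose error under healthy GNSS is within a factor $1+\varepsilon$ of the Kalman filter. Consequently, the least worst-case mean square time error is asymptotically $6\ln T$ times that of an announced failure. At long averaging times and on sufficiently long records, the same strategy keeps the root mean square sample Allan deviation within a factor $2+\varepsilon$ of the free-running ensemble. The factor $2$ is optimal against an attacker that knows the clock noise. We also find the exact asymptotic cost of fast recovery from an attack.

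## 1 Introduction

### 1.1 Background

Chen, Kawaguchi, Yano, Hanado and Ishizaki [1] proposed a two-level timing architecture for miniature atomic clocks (MACs). A distributed lower level synchronizes the clocks. A supervisor anchors the generated time scale (GTS) to GNSS in normal operation and lets it float in an emergency. Spoofing is one of the motivating threats in [1], but the supervisor is assumed to know which mode to use. Gradual degradation of GNSS is left as an open problem.

A detector does not settle this problem. A slow false drift looks like the wander of the clocks themselves, which anchoring is supposed to remove. Moreover, a supervisor that abandons GNSS after a false alarm eventually loses the standard time. We therefore ask for one strategy that meets the following **Requirements** without being told the mode.

I. **Accuracy in Normal Operation**: The time error has bounded mean square when GNSS is healthy.

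II. **Least Vulnerability**: The time error and Allan variance (AVAR) under the worst false data are as small as Requirement I permits.

### 1.2 Proposed System Architecture

We keep the lower level of [1] and replace the mode switch. The new supervisor acts at every sampling step and has two parts.

- A *gate* accepts an innovation of the Kalman filter only if the accepted sequence remains plausible on every time scale.
- A *return path* adds the rejected innovations back through small limiters. This keeps false alarms from accumulating while giving an attacker almost no extra authority.

Consider Gaussian two-state clocks with known noise levels and trusted inter-clock links. Let $\sigma^2$ be the random walk frequency noise intensity of the best weighted mean of the clocks. The main results are the following least values under Requirement I. They are asymptotic in the failure age $T$ and the averaging time $m$.

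| Worst-case quantity | Announced failure | Unannounced false data |
|---|---|---|
| Mean square time error | $\sigma^2T^3/3$ | $2\sigma^2T^3\ln T$ |
| AVAR at the worst instant | $\sigma^2m/3$ | $2\sigma^2m\ln m$ |
| Mean sample AVAR on long records | $\sigma^2m/3$ | $4\sigma^2m/3$ |

One strategy attains the whole last column up to a factor $1+\varepsilon$, and it loses at most that factor to the Kalman filter in normal operation. The first two rows follow from a stronger result, which identifies the smallest possible set of *trajectories* open to an attacker. Their lower bounds need only a smooth deterministic drift, so they also apply to gradual degradation. The third lower bound uses an attacker that knows the clock noise.

### 1.3 Review of Related Studies

#### 1.3.1 Secure Timing and Estimation

The design in [1] builds on the explicit ensemble mean of [2]. Precision clocks have been used to detect spoofing [3]. Recently, Baweja [4] reported that a slow pull defeats a clock-aided sequential test, and gave a holdover-limited error budget that is conditional on detection. Our bounds grow with the age of the attack and require no detection.

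Secure estimation usually assumes that most sensors are honest [5], or that a minority of randomly placed samples is corrupted [6]. Here every absolute measurement may be false. Bai, Pasqualetti and Gupta [7] characterize the damage that stealthy attacks can do to a given Kalman filter, whereas we optimize over all causal strategies. The reflection attack below adapts the sign reversal of innovations in [8].

#### 1.3.2 Adaptive Estimation

A logarithmic price for an unknown scale is familiar from Lepski [9]. Our first lower bound is a change of measure in the spirit of Brown and Low [10], and the limiting set is the analogue of Strassen's ball [11]. The limiters borrow the logarithmic block length of Cai [12]. Section 5 uses the intersection of confidence intervals [13]. To our knowledge, the sharp laws above and their simultaneous attainment by one causal strategy are new.

Section 2 formulates the problem and Section 3 proves the lower bounds. Section 4 constructs the optimal supervisor. Section 5 treats recovery, and Section 6 concludes.

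## 2 Problem Statement

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm or the number of elements of a set, and $\|X\|_\alpha=(\mathbb E|X|^\alpha)^{1/\alpha}$. For a matrix, $\|P\|$ and $\|P\|_F$ are the operator and Frobenius norms. For a filter, $\|\Psi\|_{\ell^1}$ is the sum of its absolute coefficients.

Intervals of time consist of integers, and *dyadic* intervals have the form $[l2^j,(l+1)2^j)$. Sequences vanish at negative times. The letter $C$ denotes constants that depend only on the clocks and the measurement network.

### 2.2 System Modeling

Take the sampling period as the unit of time. As in [1], the free-running reading deviation of MAC $i\in\{1,\dots,N\}$ is

$$h_i^\circ(t)=c_{i1}+c_{i2}t+\int_0^t v_{i1}(s)\,ds+\int_0^t(t-s)v_{i2}(s)\,ds .$$

The $v_{i1}$ and $v_{i2}$ are independent white Gaussian noises with intensities $\sigma_{i1}^2,\sigma_{i2}^2>0$. A steering input $u_i[k]$ is added to the frequency at time $k$, and the steered deviation is $h_i[k]$. The measurements are

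$$y_{ij}[k]=h_j[k]-h_i[k]+w_{ij}[k],\qquad Y_{li}[k]=-h_i[k]+\omega_{li}[k].$$

The first kind is taken on the edges of a connected graph, and the second on at least one link between an anchor $l$ and a MAC $i$. The measurement noises are independent, white and Gaussian, with positive variances. Unlike [1], we take the anchor error to be white with its constant offset calibrated out, and we let the supervisor receive all measurements and broadcast at every step.

Define

$$\sigma^2:=\Big(\sum_i\sigma_{i2}^{-2}\Big)^{-1},\qquad q_i:=\frac{\sigma^2}{\sigma_{i2}^2},\qquad \theta:=\sum_iq_ih_i^\circ .$$

The lower level of [1, Theorem 1] with these weights leaves the GTS $h:=\sum_iq_ih_i$ unchanged and keeps each $h_i-h$ of bounded variance. These differences do not depend on the anchors or on the broadcast, so we study $h$ only.

Broadcasting $-(c[k+1]-2c[k]+c[k-1])$ at time $k$, with $c[0]=0$, gives

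$$h[k]=\theta[k]-c[k].$$

The effect of all inputs on the measurements is known and can be subtracted. A *strategy* is thus any rule, possibly nonlinear and time-varying, that computes the correction $c[k]$ from the free-running measurements before time $k$.

The system is observable. We start it in the steady state of its Kalman predictor, with zero initial estimate. Let $c^K[k]$ be the prediction of $\theta[k]$, and let $p_0>0$ be its error variance. Let $e[k]\in\mathbb R^r$ be the whitened innovation, which is an i.i.d. standard Gaussian sequence in normal operation. The predictor equations give vectors $g_1,g_2$ such that

$$c^K=\mathcal Ge,\qquad (\mathcal Ge)[k]:=\sum_{0\le i<k}\big(g_1+(k-1-i)g_2\big)^{\sf T}e[i].\tag{1}$$

The frequency of $\theta$ and its prediction are random walks whose difference has bounded variance. Their step variances therefore agree, that is, $|g_2|=\sigma$. Identity (1) remains true when the predictor is fed false data.

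### 2.3 The Allan Variance

Let $\triangle_m^2f[k]:=f[k]-2f[k-m]+f[k-2m]$. The sample AVAR on an interval $I$ is

$$\hat\sigma_{\sf A}^2(f;m,I):=\frac1{2m^2|I|}\sum_{k\in I}(\triangle_m^2f[k])^2 .$$

Its square root, the sample Allan deviation, is a seminorm in $f$. The free-running mean $\theta$ has AVAR

$$\sigma_{\sf F}^2(m)=\frac1m\sum_iq_i^2\sigma_{i1}^2+\frac{\sigma^2m}3 .$$

By (1),

$$\triangle_m^2\mathcal Ge[k]=\sum_{l=0}^{2m-1}\gamma_m[l]^{\sf T}e[k-1-l],\qquad
\gamma_m[l]=\begin{cases}g_1+lg_2,&l<m,\\-g_1+(2m-l)g_2,&l\ge m.\end{cases}\tag{2}$$

Put $s_m^2:=\sum_l|\gamma_m[l]|^2$. The Kalman correction has AVAR $\sigma_K^2(m):=s_m^2/(2m^2)$ in normal operation. Since $s_m>0$ for all $m$ and $s_m^2\sim2\sigma^2m^3/3$,

$$C^{-1}m^{3/2}\le s_m\le Cm^{3/2},\qquad \sigma_K^2(m)\sim\sigma_{\sf F}^2(m)\sim\sigma^2m/3.\tag{3}$$

### 2.4 Problem Statement

**Accuracy in Normal Operation**: A strategy is *anchored* if $\bar p:=\sup_k\mathbb E\,h[k]^2<\infty$ when there is no attack.

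**Least Vulnerability**: An *attack with onset $\nu$* replaces all anchor readings at times $k\ge\nu$ by arbitrary values. It may depend on all the noise, past and future. An *offset* $\psi$ is an attack that adds $\psi[k]$ to every anchor reading. Among anchored strategies, we wish to minimize

$$\mathcal E(T):=\sup\mathbb E\,h[\nu+T]^2,\qquad
\mathcal A(m):=\sup\frac{\mathbb E(\triangle_m^2h[k])^2}{2m^2},\qquad
\hat{\mathcal A}(m):=\sup\mathbb E\,\hat\sigma_{\sf A}^2(h;m,I).$$

The suprema run over all onsets and attacks, all $k\ge2m$, and all intervals $I\subset[2m,\infty)$ with $|I|\ge m\ln^3(2m)$.

The results are expressed through

$$\Lambda(T):=\sigma\sqrt{6T^3\ln T},\qquad
\mathcal K:=\Big\{\phi(t)=\int_0^t(t-s)\ddot\phi(s)\,ds,\ t\in[0,1]\ :\ \int_0^1\ddot\phi^2\le1\Big\}.$$

By the Cauchy–Schwarz inequality,

$$\max_{\phi\in\mathcal K}\phi(1)^2=\tfrac13,\qquad \max_{\phi\in\mathcal K}\big(\phi(1)-2\phi(\tfrac12)+\phi(0)\big)^2=\tfrac1{12}.\tag{4}$$

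## 3 Fundamental Limits of Anchored Timing

For $t\ge\nu$, define

$$\vartheta(t):=\int_\nu^t(t-s)\sum_iq_iv_{i2}(s)\,ds,$$

and set $\vartheta(t)=0$ for $t<\nu$. This is an integrated Brownian motion of intensity $\sigma^2$. Because $q_i\sigma_{i2}^2=\sigma^2$ for every $i$, it is independent of all the processes $h_i^\circ-\vartheta$.

In particular, $\vartheta$ is invisible once the anchors are lost. This gives the lower bounds for an announced failure in Section 1.2. Extrapolating the last Kalman estimate attains them. An unannounced failure is more costly.

**Theorem 1.** Consider any anchored strategy.

(i) Let $\phi\in\mathcal K$ satisfy $\int\ddot\phi^2<1$, and apply the deterministic offset $\psi[\nu+i]=\Lambda(T)\phi(i/T)$ for $0\le i\le T$. Then, for every $\varepsilon>0$,

$$\lim_{T\to\infty}\ \sup_\nu\ \max_{0\le i\le T}\ \mathbb P\big(|h[\nu+i]-\psi[\nu+i]|>\varepsilon\Lambda(T)\big)=0 .$$

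(ii) Under the offset $\psi=2\vartheta$, the data have the same law as in normal operation. For every $m$ and every interval $I\subset[\nu+2m,\infty)$,

$$\|\hat\sigma_{\sf A}(h;m,I)\|_2\ge2\sigma\sqrt{m/3}-\sqrt{8\bar p}/m .$$

**Proof.** An offset $\psi$ produces the same data as healthy anchors would if $\vartheta$ were replaced by $\vartheta-\psi$. Hence $h=\tilde h+\psi$, where $\tilde h$ is the GTS of that modified system without attack.

(i) Put $\rho^2=\int\ddot\phi^2$. The shift of $\vartheta$ has squared Cameron–Martin norm

$$\mu^2=\sigma^{-2}T^{-3}\Lambda(T)^2\rho^2=6\rho^2\ln T .$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws before and after the shift. Under $\mathbb P_1$, the log-likelihood ratio is Gaussian with mean $\mu^2/2$ and variance $\mu^2$. Thus, for any event $E$ and any $s>0$,

$$\mathbb P_1(E)\le e^{-s^2/2}+e^{\mu^2/2+\mu s}\,\mathbb P_0(E).\tag{5}$$

Let $E$ be the event that the unattacked GTS exceeds $\varepsilon\Lambda(T)$ in absolute value at time $\nu+i$. Chebyshev's inequality gives $\mathbb P_0(E)=O(T^{-3})$. With $s=(\ln T)^{1/4}$, the right side of (5) is $o(1)+T^{3\rho^2-3+o(1)}$. It tends to zero uniformly in $\nu$ and $i$.

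(ii) Replacing $\vartheta$ by $-\vartheta$ preserves the law of the whole system. Hence $\mathbb E\,\hat\sigma^2_{\sf A}(\tilde h;m,I)\le8\bar p/m^2$. Since $\mathbb E\,\hat\sigma^2_{\sf A}(\vartheta;m,I)=\sigma^2m/3$, the triangle inequality proves the claim. $\square$

## 4 Upper-Level Control without Mode Switching

### 4.1 Innovation Gate and Return Path

In the construction and the lemmas, we scale the readings so that $\sigma=1$. Fix $\eta\in(0,1)$ and an integer $n_0\ge1$.

A *window of level $n\ge n_0$* is an interval $J=[l2^n,(l+2)2^n)$ with $l\in\mathbb Z$. Every interval of length at most $2^n$ lies in such a window. A sequence $a$ in $\mathbb R^r$ *passes* $J$ if it satisfies the following tests.

- **(G1)** Split $J$ into $2^{\lfloor(\log_2n)/2\rfloor}$ equal blocks, and let $f[k]$ be the average of $g_2^{\sf T}a$ over the block containing $k$. Then
$$\Big(\sum_{k\in J}f[k]^2\Big)^{1/2}\le n^{1/4}+\sqrt{(6+2\eta)n\ln2}.$$
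- **(G2)** For every interval $I\subset J$,
$$\Big|\sum_{k\in I}a[k]\Big|\le\sqrt{|I|}\,\big(\sqrt r+\sqrt{14n}\big).$$
- **(G3)** For every integer $1\le m\le\eta^22^n/(20n)$, with $J^+$ the second half of $J$,
$$\sum_{k\in J^+}(\triangle_m^2\mathcal Ga[k])^2\le(1+\eta)^22^ns_m^2.$$

By (2), these tests involve only the values of $a$ on $J$.

**Gate.** At time $k$, form the two trial sequences

$$(a[0],\dots,a[k-1],\pm e[k],0,0,\dots).$$

A window containing $k$ *objects* at time $k$ if at least one trial sequence fails it. Set $a[k]=e[k]$ if no window objects, and $a[k]=0$ otherwise. By induction, $a$ passes every window, whatever the data. Testing both signs will preserve the martingale structure of the innovations.

**Return path.** Let $d:=e-a$ and $z:=\mathcal Gd$, so that $c^K=\mathcal Ga+z$. Let $\mathsf D$ be the unit delay, and define for $j\ge0$

$$\mathsf D_j:=\mathsf D^{2^j},\qquad \mathsf S_j:=2^{-j}\sum_{l=0}^{2^j-1}\mathsf D^l,\qquad
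\Psi_j:=\tfrac14\mathsf D\mathsf S_j^2(6+4\mathsf D_j+\mathsf D_j^2)+\mathbf 1_{\{j=0\}} .$$

These filters reconstruct $z$ from its second differences:

$$z=\sum_{j\ge0}\Psi_jw_j,\qquad w_j:=\triangle_{2^j}^2z.\tag{6}$$

To see this, put $\Phi_j=\mathsf D\mathsf S_j^2(2-\mathsf D_j)$. Then $1-\Phi_0=(1-\mathsf D)^2$. Using $\mathsf S_{j+1}=\mathsf S_j(1+\mathsf D_j)/2$, we also obtain

$$\Phi_j-\Phi_{j+1}=\tfrac14\mathsf D\mathsf S_j^2(6+4\mathsf D_j+\mathsf D_j^2)(1-\mathsf D_j)^2 .$$

The sum telescopes. At a fixed time, both $\Phi_jz$ and $\Psi_jw_j$ are $O(4^{-j})$, because $z$ vanishes at negative times. This proves (6). Since $\|(1-\mathsf D^m)\mathsf S_j\|_{\ell^1}\le2m2^{-j}$, we also have

$$\|\Psi_j\|_{\ell^1}\le4,\qquad\|\triangle_m^2\Psi_j\|_{\ell^1}\le16\min\{1,m^24^{-j}\}.\tag{7}$$

Let $\ell_j:=(j+1)2^j$. The $j$th limiter outputs $\bar w_j[k]=w_j[k]$ if

$$w_j[k]^2\le\eta^2(j+1)8^j\quad\text{and}\quad\sum_{k-\ell_j<i\le k}w_j[i]^2\le\eta^2\ell_j8^j,\tag{8}$$

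and $\bar w_j[k]=0$ otherwise. The proposed strategy is

$$c:=\mathcal Ga+\bar z,\qquad\bar z:=\sum_{j\ge0}\Psi_j\bar w_j.\tag{9}$$

The series converges for the same reason as (6), and $c[k]$ uses only data before time $k$.

### 4.2 Bounds for Arbitrary Data

The two lemmas in this subsection are deterministic.

**Lemma 1.** There are $T_0$ and $W_0$, depending on $\eta$, $n_0$ and the system, such that the following hold for all data.

(a) For all $k_0\ge0$ and $T\ge T_0$, some $\phi\in\mathcal K$ satisfies

$$\max_{0\le i\le T}\big|\mathcal G(a\mathbf 1_{\ge k_0})[k_0+i]-\Lambda(T)\phi(i/T)\big|\le\eta\Lambda(T).$$

(b) If $|I|\ge W_0m\ln^2(2m)$, then $\hat\sigma_{\sf A}(\mathcal Ga;m,I)\le(1+2\eta)\sigma_K(m)$.

**Proof.** (a) Choose $n$ with $T\le2^n<2T$, and a window of level $n$ containing $[k_0,k_0+T)$. Its blocks have length $b\le8T/\sqrt n$.

The sequence $g_2^{\sf T}a-f$ sums to zero on each block. By (G2), its sum over any subinterval of the window is therefore at most $C\sqrt{nb}$ in absolute value. Summing once more shows that replacing $g_2^{\sf T}a$ by $f$ in (1) costs at most $CT\sqrt{nb}=O(T^{3/2}n^{1/4})$.

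The term with $g_1$ is $O(\sqrt{nT})$ by (G2). Replacing the remaining sum by an integral costs $O(\sqrt{nT})$ by (G1). Hence, uniformly in the data, in $k_0$ and in $i$,

$$\mathcal G(a\mathbf 1_{\ge k_0})[k_0+i]=\int_0^i(i-s)f[k_0+\lfloor s\rfloor]\,ds+o(\Lambda(T)).$$

As a function of $t=i/T$, the integral has a second derivative whose squared $L^2[0,1]$ norm is at most $T^3\sum_Jf^2$. By (G1), this is at most $(1+\eta/3+o(1))\Lambda(T)^2$. Rescaling the function into $\Lambda(T)\mathcal K$ changes it by at most $(\eta/6+o(1))\Lambda(T)$.

(b) Take the least $n\ge n_0$ for which (G3) includes $m$. Then $2^n$ is at most $m\ln(2m)$ times a constant depending on $\eta$ and $n_0$. The interval $I$ is covered by at most $|I|2^{-n}+2$ second halves of windows of level $n$. Summing (G3) gives

$$\hat\sigma^2_{\sf A}(\mathcal Ga;m,I)\le(1+\eta)^2\big(1+2^{n+1}/|I|\big)\sigma_K^2(m).$$

A large $W_0$ completes the proof. $\square$

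**Lemma 2.** For all data, all $m\ge1$ and all $k$,

$$|\triangle_m^2\bar z[k]|\le C\eta\,m^{3/2}\sqrt{\ln(2m)} .$$

If $|I|\ge m\log_2^2(2m)$, then also $\hat\sigma_{\sf A}(\bar z;m,I)\le C\eta\,\sigma_K(m)$.

**Proof.** By (7) and (8), level $j$ contributes at most

$$16\eta\min\{1,m^24^{-j}\}\sqrt{j+1}\,2^{3j/2}\tag{10}$$

to $|\triangle_m^2\bar z[k]|$. Summing over $j$ gives the first bound.

Next, the energy of $\bar w_j$ on any interval of length at most $\ell_j$ is at most $\eta^2\ell_j8^j$. This follows by applying (8) at the last time in the interval at which $\bar w_j\ne0$. Hence the mean square of $\bar w_j$ on any translate of $I$ is at most $\eta^28^j(1+\ell_j/|I|)$.

Put $\lambda=\log_2(2m)$. If $2^j\le m\lambda$, then $\ell_j\le2m\lambda^2\le2|I|$. By (7) and Minkowski's inequality, these levels contribute at most

$$C\eta\sum_j\min\{1,m^24^{-j}\}2^{3j/2}\le C\eta m^{3/2}$$

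to the root mean square of $\triangle_m^2\bar z$ on $I$. For $2^j>m\lambda$, the terms (10) sum to at most $C\eta m^2(m\lambda)^{-1/2}\lambda^{1/2}=C\eta m^{3/2}$. The claim follows from (3). $\square$

### 4.3 Accuracy in Normal Operation

Assume now that there is no attack, and let $\mathcal F_k$ be generated by the $e[i]$ with $i<k$. The difficulty is that one rejection changes all later tests. The following notion lets us ignore this dependence.

Call $b[k]=\chi[k]e[k]$ an *even selection* if $\chi[k]\in\{0,1\}$ is a function of $e[0],\dots,e[k]$ that is even in $e[k]$. Both $a$ and $d$ are even selections. Given $\mathcal F_k$, such a $b[k]$ is symmetric, and

$$\mathbb E\big[e^{v^{\sf T}b[k]}\mid\mathcal F_k\big]=\mathbb E\big[\cosh(v^{\sf T}b[k])\mid\mathcal F_k\big]\le e^{|v|^2/2}.$$

By iteration, the stacked vector $x=(b[k])_{k\in J}$ satisfies $\mathbb Ee^{v^{\sf T}x}\le e^{|v|^2/2}$ for all $v$, conditionally on $\mathcal F_{\min J}$.

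For any vector with this property, any matrix $P$ and $\Sigma=P^{\sf T}P$, Hsu, Kakade and Zhang [14] proved that

$$\mathbb P\Big(|Px|^2>\operatorname{tr}\Sigma+2\sqrt{t\operatorname{tr}\Sigma^2}+2\|\Sigma\|t\Big)\le e^{-t},\qquad t>0.$$

In particular,

$$\mathbb P\big(|Px|>\|P\|_F+\|P\|\sqrt{2t}\ \big|\ \mathcal F_{\min J}\big)\le e^{-t}.\tag{11}$$

**Lemma 3.** Given $\mathcal F_{\min J}$, a window $J$ of level $n$ ever objects with probability at most $\pi_n:=6\cdot2^{-(3+\eta)n}$.

**Proof.** We first apply (11) to an arbitrary even selection.

- Test (G1) has $\|P\|=1$ and $\|P\|_F\le n^{1/4}$. It fails with probability at most $2^{-(3+\eta)n}$.
- Each of the at most $4^{n+1}$ tests in (G2), divided by $\sqrt{|I|}$, has $\|P\|=1$ and $\|P\|_F=\sqrt r$. It fails with probability at most $e^{-7n}$.
- Each of the at most $2^n$ tests in (G3) has $\|P\|_F\le2^{n/2}s_m$ and $\|P\|\le\sum_l|\gamma_m[l]|\le\sqrt{2m}\,s_m$. It fails with probability at most $e^{-5n}$.

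Thus an even selection fails $J$ with conditional probability at most $\pi_n/2$.

Let $k^*$ be the first time at which $J$ objects. Define $b$ to equal $a$ before $k^*$, to equal $e[k^*]$ at $k^*$, and to vanish afterward. If $J$ never objects, let $b=a$. Both acceptance and objection at time $k$ are even in $e[k]$, so $b$ is an even selection.

Given $\mathcal F_k$ and $k^*\ge k$, let $F$ be the set of values of $e[k]$ for which the trial sequence with the plus sign fails $J$. The window objects exactly when $e[k]\in F\cup(-F)$. If $e[k]\in F$, then $k^*=k$ and $b$ fails $J$. By symmetry,

$$\mathbb P(k^*=k\mid\mathcal F_{\min J})\le2\,\mathbb P(k^*=k,\ b\text{ fails }J\mid\mathcal F_{\min J}).$$

Summing over $k$ proves the claim. $\square$

**Lemma 4.** For every $\delta>0$, there are $n_1$ and $C'$ such that, for all $n_0\ge n_1$, every dyadic interval $I$ of length $2^j$ satisfies

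$$\mathbb P\Big(\sum_{k\in I}|d[k]|^2>\delta^22^j\Big)\le C'2^{-(3+\eta/2)j}.$$

The constants may depend on $\delta$ and $\eta$, but not on $n_0$.

**Proof.** Small $j$ can be absorbed in $C'$, so let $j$ be large. Put $\xi=\eta/10$.

At each level $n>(1-\xi)j$, at most $2\cdot2^{\xi j}$ windows meet $I$. By Lemma 3, the probability that any window of these levels meets $I$ and objects is at most

$$C2^{\xi j-(3+\eta)(1-\xi)j}\le C2^{-(3+\eta/2)j}.$$

At a level $n_0\le n\le(1-\xi)j$, the windows meeting $I$ form two families of disjoint windows, each with at most $2^{j-n}$ members. By Lemma 3 and the Azuma–Hoeffding inequality, more than $2^{j-n}(\pi_n+j^{-2})$ members of a family object with probability at most $\exp(-2^{\xi j}/(2j^4))$. There are at most $2j$ families.

Every rejected time lies in an objecting window. Outside the exceptional events above, the number of rejected times in $I$ is therefore at most

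$$4\cdot2^j\Big(\sum_{n\ge n_0}\pi_n+\frac1j\Big).\tag{12}$$

The eighth moment bound for sums of independent centered variables shows that $\sum_I|e[k]|^4\le C2^j$, except with probability at most $C2^{-4j}$. By the Cauchy–Schwarz inequality, $\sum_I|d[k]|^2$ is at most the geometric mean of this bound and (12). This is at most $\delta^22^j$ once $n_0$ and $j$ are large. $\square$

**Lemma 5.** Fix $\eta$ and let $\alpha=2+\eta/6$. Then

$$\lim_{n_0\to\infty}\ \sup_k\|c[k]-c^K[k]\|_\alpha=0 .$$

**Proof.** We first bound the probability that a limiter acts. Let $\delta>0$, to be chosen below.

On a dyadic interval $I$ of length $2^j$, let $\tilde d[k]=d[k]$ as long as $\sum_{i\in I,\,i\le k}|d[i]|^2\le\delta^22^j$, and let $\tilde d[k]=0$ afterward. This is again an even selection. Define

$$Z_I:=2^{-j/2}\max_{k\in I}\Big|\sum_{i\in I,\,i\le k}\tilde d[i]\Big| .$$

For each coordinate $u$ and each real $\lambda$, conditional symmetry and the inequality $\cosh x\le e^{x^2/2}$ show that

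$$\exp\sum_{i\in I,\,i\le k}\big(\lambda\tilde d_u[i]-\lambda^2\tilde d_u[i]^2/2\big)$$

is a supermartingale in $k$. The maximal inequality gives $\mathbb P(Z_I>x\mid\mathcal F_{\min I})\le2re^{-x^2/(2r\delta^2)}$. Hence

$$\mathbb E\big[e^{Z_I^2/(4r\delta^2)}\mid\mathcal F_{\min I}\big]\le1+2r.\tag{13}$$

The conditions (8) at time $k$ depend on the values of $d$ on at most $j+4$ consecutive dyadic intervals of length $2^j$. Multiplying (13) over these intervals and applying Markov's inequality gives

$$\sum_IZ_I^2\le C\delta^2(j+1)$$

except with probability at most $2^{-4j}$. By Lemma 4, $\tilde d=d$ on all these intervals except with probability at most $(j+4)C'2^{-(3+\eta/2)j}$.

Suppose that neither exception occurs. The kernel $\gamma_{2^j}$, extended by zero, has supremum and total variation at most $C2^j$. Summation by parts in (2) gives $|w_j[i]|\le C2^{3j/2}\sum Z_I$, where the sum is over the at most three intervals meeting $[i-2^{j+1},i)$. Each interval occurs for at most $3\cdot2^j$ values of $i$. Therefore

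$$w_j[k]^2\le C\delta^2(j+1)8^j,\qquad\sum_{k-\ell_j<i\le k}w_j[i]^2\le C\delta^2\ell_j8^j .$$

Choose $\delta$ with $C\delta^2\le\eta^2$. Then (8) holds. We conclude that, for all $n_0\ge n_1$,

$$\beta_j:=\sup_k\mathbb P(\bar w_j[k]\ne w_j[k])\le C''(j+1)2^{-(3+\eta/2)j},\tag{14}$$

with $C''$ independent of $n_0$.

For fixed $j$, the limiter can act only if a rejection occurred in the preceding $(j+3)2^j$ steps. Each time lies in two windows of each level, so

$$\beta_j\le2(j+3)2^j\sum_{n\ge n_0}\pi_n\longrightarrow0\qquad(n_0\to\infty).\tag{15}$$

Finally, $d$ is an even selection, so $w_j[k]$ is sub-Gaussian with variance parameter $s_{2^j}^2\le C8^j$. Since $(3+\eta/2)/\alpha>3/2$, we can choose $\alpha'>\alpha$ with $(3+\eta/2)(1/\alpha-1/\alpha')>3/2$. By (6), (7), (9) and Hölder's inequality,

$$\|c[k]-c^K[k]\|_\alpha\le4\sum_j\sup_i\|w_j[i]-\bar w_j[i]\|_\alpha\le C\sqrt{\alpha'}\sum_j2^{3j/2}\beta_j^{1/\alpha-1/\alpha'}.$$

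By (14), the last series is dominated by a convergent series that does not depend on $n_0$. By (15), each term tends to zero. $\square$

### 4.4 Optimality in Both Operating Modes

Requirements I and II are now met by a single strategy.

**Theorem 2.** Consider the system of Section 2.2. For every $\varepsilon>0$, there are $\eta$, $n_0$, $T_0$ and $W_0$ such that the strategy (9) has the following properties.

(i) Without attack, $\sup_k\mathbb E\,h[k]^2\le(1+\varepsilon)p_0$.

(ii) For every $\nu$ and every $T\ge T_0$, there is a random variable $\rho$ with $\|\rho\|_2\le\varepsilon$ such that all attacks with onset $\nu$ satisfy

$$\min_{\phi\in\mathcal K}\ \max_{0\le i\le T}\Big|\frac{h[\nu+i]}{\Lambda(T)}-\phi(i/T)\Big|\le\rho .$$

(iii) For all data, all $m\ge1$ and all intervals with $|I|\ge W_0m\ln^2(2m)$,

$$\hat\sigma_{\sf A}(h;m,I)\le\hat\sigma_{\sf A}(\theta;m,I)+(1+\varepsilon)\sigma_K(m).$$

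**Proof.** We choose $\eta$ first, then $n_0$, and finally $T_0$ and $W_0$.

(i) The Kalman error $\theta[k]-c^K[k]$ is independent of $\mathcal F_k$. Hence $\mathbb E\,h[k]^2=p_0+\|c[k]-c^K[k]\|_2^2$. For any $\eta$, Lemma 5 supplies a suitable $n_0$.

(ii) Let a superscript $0$ denote the run with the same noise and no attack. The accepted innovations of the two runs agree before $\nu$, so

$$h=-\mathcal G(a\mathbf 1_{\ge\nu})-(\bar z-\bar z^0)+\mathcal G(a^0\mathbf 1_{\ge\nu})+h^0 .$$

On $[\nu,\nu+T]$, the first term is within $\eta\Lambda(T)$ of $\Lambda(T)\mathcal K$, by Lemma 1(a) and the symmetry of $\mathcal K$.

The difference $\bar z-\bar z^0$ vanishes up to time $\nu$. On $[\nu,\nu+T]$, it therefore equals its own second difference with step $T$. By Lemma 2, it is at most $C\eta\Lambda(T)$ in absolute value.

The last two terms do not depend on the attack. The sequence $a^0$ is a martingale difference sequence with $\mathbb E|a^0[k]|^2\le r$. By Doob's inequality, the maximum modulus of the third term on $[\nu,\nu+T]$ has $L^2$ norm at most $CT^{3/2}$. By (i), that of $h^0$ has $L^2$ norm $O(\sqrt T)$. Both are $o(\Lambda(T))$. We may thus take $\rho$ with $\|\rho\|_2\le C\eta+o(1)$.

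(iii) Apply the triangle inequality to $h=\theta-\mathcal Ga-\bar z$. Lemmas 1(b) and 2 give the bound with $1+C\eta$ in place of $1+\varepsilon$.

The constants multiplying $\eta$ depend on neither $\eta$ nor $n_0$, so a small $\eta$ completes the proof. $\square$

Theorems 1(i) and 2(ii) identify $\Lambda(T)\mathcal K$ as the least vulnerable set of trajectories. Every anchored strategy can be led along each path in it, and (9) essentially cannot be led outside it. This yields the laws announced in Section 1.2.

**Corollary 1.** For every anchored strategy, each of the ratios

$$\frac{\mathcal E(T)}{2\sigma^2T^3\ln T},\qquad\frac{\mathcal A(m)}{6\,\sigma_{\sf F}^2(m)\ln m},\qquad\frac{\hat{\mathcal A}(m)}{4\,\sigma_{\sf F}^2(m)}$$

has lower limit at least $1$ as $T,m\to\infty$. For every $\varepsilon>0$, one strategy of the form (9) satisfies Theorem 2(i) and makes all three upper limits at most $1+\varepsilon$.

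**Proof.** The first two lower bounds follow from Theorem 1(i) and (4), with $T=2m$ for the second. Here we scale the extremal $\phi$ by a factor less than one and let that factor tend to one. The third lower bound follows from Theorem 1(ii) and (3).

For the upper bounds, apply Theorem 2 with a sufficiently small parameter. Part (ii) and (4) bound the first ratio, and part (iii) and (3) bound the third.

For the second ratio, put $k_0=k-2m$. The sequence $\mathcal G(a\mathbf 1_{<k_0})$ is affine from time $k_0$ onward. Lemmas 1(a) and 2, together with (4), give

$$|\triangle_m^2c[k]|\le(12^{-1/2}+C\eta)\Lambda(2m)$$

for all data and all large $m$. Since $\|\triangle_m^2\theta[k]\|_2=O(m^{3/2})=o(\Lambda(2m))$, the claim follows. $\square$

**Illustrative Example**: The ten MACs in Table 1 of [1] have $\sigma^2\approx3.7\times10^{-28}\,\mathrm{s}^{-1}$. After one day, the leading term of the root mean square time error is $0.28\ \mu$s for an announced failure and $2.3\ \mu$s under the worst attack. The leading term of the one-day sample Allan deviation rises from $3.3\times10^{-12}$ to $6.6\times10^{-12}$. These numbers only illustrate the asymptotic laws, and lower-order terms may matter at this horizon.

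## 5 Recovery after an Attack

A deterministic offset of finite duration does not make the strategy (9) diverge. Since the Kalman predictor is stable, such an offset shifts $e$ by a square-summable deterministic sequence and $c^K$ by a bounded one. The likelihood ratio of the shift has finite moments of all orders. Lemma 5, in which $\alpha>2$, and Hölder's inequality then give $\sup_k\mathbb E\,h[k]^2<\infty$. This bound depends on the offset. We now show that a uniform promise of fast recovery has an exact price.

For $\kappa>0$, call an anchored strategy *$\kappa$-recovering* if $\mathbb E\,h[k]^2$ is bounded uniformly over all $k$ and all attacks confined to an interval $[k-S-L,k-S)$ with $S\ge\kappa L$. In words, an attack of length $L$ is forgotten within $\kappa L$ steps.

**Theorem 3.** Put $\beta=1+1/\kappa$. Every $\kappa$-recovering strategy satisfies

$$\liminf_{T\to\infty}\frac{\mathcal E(T)}{2\sigma^2T^3\ln T}\ge\beta^3 .$$

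For every $\varepsilon>0$, some $\kappa$-recovering strategy makes the upper limit at most $\beta^3+\varepsilon$.

**Proof.** *Lower bound.* Put $L=\lfloor T/\kappa\rfloor$ and take $\nu\ge L$. Let $\psi$ be the offset of Theorem 1(i) with start $\nu-L$ and horizon $T+L$, but apply it only from time $\nu$.

The data coincide with those of a system whose clocks are shifted by $-\psi$ and whose anchors carry the offset $-\psi$ on $[\nu-L,\nu)$ only. Without the shift of the clocks, that system has bounded mean square error at time $\nu+T$, by the recovery property. Inequality (5) therefore gives $h[\nu+T]/\Lambda(T+L)\to\phi(1)$ in probability. The bound follows from (4) and $T+L\sim\beta T$.

*Upper bound.* A fixed linear combination of the healthy measurements at time $k$ gives $g[k]=\theta[k]+{}$white Gaussian noise. Fix $\eta>0$. For $t$ in the grid $\mathcal T=\{\lceil(1+\eta)^j\rceil:j\ge0\}$, define the prediction

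$$\hat\theta_t:=g[k-t]+t\,(g[k-t]-g[k-t-1]),$$

and put $\hat\theta_t=0$ if $t\ge k$. Without attack, its error as an estimate of $\theta[k]$ is centered Gaussian with variance at most $\sigma^2t^3/3+Ct^2$. Let

$$f(t):=(1+\eta)\sqrt{2\sigma^2t^3\ln t},\qquad Z:=\sup_{t\in\mathcal T}\big(|\hat\theta_t^{\,0}-\theta[k]|-f(t)\big)_+,$$

where $\hat\theta_t^{\,0}$ is the prediction without attack. For large $t$, the Gaussian tail bound shows that the term with index $t$ has mean square $O(t^{-3\eta})$. Summing over the grid bounds $\mathbb EZ^2$ uniformly in $k$. Whenever $\hat\theta_t$ is uncorrupted, the interval $[\hat\theta_t-f(t),\hat\theta_t+f(t)]$ meets $\Theta:=[\theta[k]-Z,\theta[k]+Z]$.

Let $t^+$ be the least grid point above $\beta t$. Let $J_t$ be the convex hull of the two intervals with indices $t$ and $t^+$. Start at the least grid point $t>k$ with $H_t=J_t$. Going down the grid, let $H_t$ be the image of $J_t$ under the nearest-point projection onto the preceding interval $H$. The intervals $H_t$ are nested, and $c[k]$ is the midpoint of the last one.

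Suppose that $J_s$ meets $\Theta$ for all $s\ge t$. We claim that $H_t$ meets $\Theta$ and lies in $J_t\cup\Theta$. Inductively, the preceding interval $H$ meets $\Theta$.

- If $H$ meets $J_t$, then $H_t=H\cap J_t$. It meets $\Theta$ because three pairwise intersecting intervals have a common point.
- Otherwise, $H_t$ is the endpoint of $H$ nearest to $J_t$. It lies between two points of $\Theta$, and hence in $\Theta$.

This proves the claim. It follows that

$$|h[k]|\le Z+\max_{s\in\{t,t^+\}}\big(|\hat\theta_s-\theta[k]|+f(s)\big).\tag{16}$$

For an attack with onset $k-T$, apply (16) to the least grid point $t>T$. All predictions with indices at least $t$ are uncorrupted, and $t^+\le(1+\eta)^2\beta T+O(1)$. Thus $\|h[k]\|_2\le f(t^+)+O(T^{3/2})$, which gives the required upper limit when $\eta$ is small.

An attack confined to $[k-S-L,k-S)$ with $S\ge\kappa L$ corrupts only indices in $[S,\beta S]$. It cannot corrupt both $t$ and $t^+$, so every $J_t$ meets $\Theta$. If $S>1^+$, apply (16) with $t=1$, for which both predictions are uncorrupted. The same choice covers the absence of an attack. If $S\le1^+$, the attack has bounded age, and the preceding paragraph applies. In every case $\mathbb E\,h[k]^2$ is uniformly bounded. $\square$

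The strategy in Theorem 3 differs from (9), and we claim no AVAR bound for it.

## 6 Conclusion

We have determined the asymptotic cost of not knowing when GNSS fails, for Gaussian two-state clocks with trusted inter-clock links. Relative to an announced failure, the worst-case mean square time error grows by the factor $6\ln T$, and the long-term sample Allan deviation doubles. One supervisor attains both limits up to an arbitrarily small loss, while nearly matching the Kalman filter in normal operation. Forgetting an attack within $\kappa$ times its duration multiplies the least mean square time error by $(1+1/\kappa)^3$.

We have not optimized the finite-time constants or the computational cost of the gate. Other open problems are flicker noise, slower supervision, and the best AVAR that is compatible with a prescribed recovery time.
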